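\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\newtheorem{lemma}{Lemma}[section]
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\hw}{\widehat{w}}
\newcommand{\hv}{\widehat{v}}
\newcommand{\bmu}{\overline{\mu}}

\title{A Short Proof of the Finite-Sample Bound for\\ Off-Policy Evaluation with Linear Function Approximation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Duan and Wang (2020) bounded the error of fitted Q-iteration for off-policy evaluation with linear features, with a leading term given by a restricted $\chi^2$-divergence. This paper gives a short proof of their theorem, including its constants. The Bellman residuals of the fitted Q-functions satisfy a linear equation in which all the noise enters through one random matrix. Taking norms in this equation linearizes the estimator, and Bernstein's inequality for independent episodes finishes the proof. No martingale tail bound is used, and no power of the estimated transition matrix appears. The argument also proves more. For horizon $H$, the required sample size falls from order $H^3$ to $H^2$, the second-order term falls from $H^{3.5}/N$ to $H^3/N$, and the target policy need not have an invariant distribution.
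\end{abstract}

\section{Introduction}

Off-policy evaluation (OPE) asks for the value of a target policy when the only available data were logged under another policy. Fitted Q-iteration (FQI) answers it by solving one regression for each step of the horizon. All these regressions reuse the same data, so their errors are dependent, and each error is passed on to the next regression.

For a linear class $\cQ$ that is closed under the transition operator, the main theorem of \citet[Theorem 2]{DW} controls this accumulation. In its sharpest form, it says that $N\gtrsim dH^3$ transitions give
\[
|\hv^\pi-v^\pi|\ \lesssim\ H^2\sqrt{\frac{1+\chi^2_{\cQ}(\mu^\pi,\bmu)}{N}}+\frac{dH^{3.5}}{N},
\]
up to logarithms and instance-dependent constants. Here $\chi^2_\cQ$ measures, through functions in $\cQ$, the mismatch between the target occupancy $\mu^\pi$ and the data distribution $\bmu$. The original proof has ten lemmas. It propagates errors through the \emph{estimated} transition matrix, expands the powers of that matrix, and combines the matrix Bernstein inequality with the scalar and matrix Freedman inequalities.

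We propagate errors through the \emph{true} transition matrix instead. The resulting proof has the following parts and consequences.
\begin{itemize}
\item One deterministic lemma linearizes the estimator. It treats the higher-order error and the ridge bias together.
\item One noise matrix controls the transition error, the reward error, and the regression noise at all $H+1$ steps. There is no union bound over steps.
\item One concentration inequality, Bernstein's, is the only result we quote. We apply it three times, always to sums over independent episodes.
\item The conclusion is stronger than the original by a factor $H$ in the sample size and a factor $\sqrt H$ in the second-order term.
\end{itemize}
The lower bound, confidence bound and discounted extension of \citet{DW} are separate results, and we do not treat them.

\subsection{Related Literature}

The closest work is \citet{DW} itself. We take from it the first-order term of the error, the idea of applying matrix Bernstein across episodes, and the contraction argument of Lemma~\ref{lem:contraction}. The last is a form of a classical lemma of \citet{TVR}.

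\citet{Hao} prove asymptotic normality of the same estimator, again by splitting the error into a martingale and two remainders. \citet{Zhang} view FQI as the root of an estimating equation and treat differentiable function classes by Taylor expansion and bracketing. We also start from the estimating equation. For time-inhomogeneous models, \citet{WQW} sharpen the leading term and obtain a remainder that is cubic in the horizon, with sample size counted in episodes. Their remainder bound uses H\"older continuous features and a uniform convergence argument. In the discounted setting, \citet{Perdomo} identify stability of the feature dynamics as the condition under which FQI succeeds, and our parameter $\Gamma$ is a finite-horizon analogue. \citet{Amortila} analyze least-squares temporal differences from i.i.d.\ transitions under realizability alone. Their dimension-free bound has a burn-in and a remainder that are not explicit.

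Our elementary steps are familiar. Writing the value error as a sum of Bellman residuals is standard; see, for example, \citet{XJ}. Absorbing a small multiple of the error into the left-hand side is the usual perturbation argument for linear systems. That dependence along a path does not inflate the variance of martingale Bellman noise is used, for example, by \citet{DWa}. Our contribution is the arrangement around a single noise matrix, which makes these steps suffice for the full theorem.

\section{Problem and Model}\label{sec:model}

Consider a Markov decision process (MDP) with transition kernel $p(\cdot\,|\,s,a)$ and random rewards in $[0,1]$ of mean $r(s,a)$. Fix a target policy $\pi$, an initial distribution $\xi_0$ and a horizon $H\ge1$. Let $\E^\pi$ denote expectation along a path that starts from $\xi_0$ and follows $\pi$. The goal is to estimate $v^\pi:=\E^\pi[\sum_{h=0}^H r(s_h,a_h)]$.

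For a function $f$ of state-action pairs, put $f^\pi(s):=\int f(s,a)\,\pi(\mathrm da\,|\,s)$ and $\cP^\pi f(s,a):=\int f^\pi(s')\,p(\mathrm ds'\,|\,s,a)$. The Q-functions are given by $Q^\pi_{H+1}=0$ and $Q_h^\pi=r+\cP^\pi Q^\pi_{h+1}$, and we write $V_h^\pi:=(Q_h^\pi)^\pi$. Thus $0\le Q_h^\pi\le H-h+1$. Let $\cQ:=\{\phi^\top w: w\in\R^d\}$ for a feature map $\phi$.

\begin{assumption}[Function class]\label{as:class}
We have $r\in\cQ$ and $\cP^\pi\cQ\subseteq\cQ$.
\end{assumption}

\begin{assumption}[Data generating process]\label{as:data}
The transitions $(s_n,a_n,r_n',s_n')$, $n=1,\dots,N$, form $K$ i.i.d.\ episodes of length $T\ge H$, generated by an unknown policy and listed in order. Thus $N=KT$.
\end{assumption}

\citet{DW} take $T=H$. Let $\cF_n$ be generated by the first $n-1$ transitions and by $(s_n,a_n)$. Given $\cF_n$, the state $s_n'$ has law $p(\cdot\,|\,s_n,a_n)$ and the reward $r_n'$ has mean $r(s_n,a_n)$.

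\paragraph{Time-inhomogeneous MDPs.} One case of the original theorem refers to time-inhomogeneous MDPs without a formal definition. We use the standard model. The stage is part of the state, equals $0$ under $\xi_0$, and increases by one at each transition. Each stage $h\le H$ has its own block of coordinates of $\phi$, which vanishes at all other stages. FQI then runs a separate regression for each stage.

\paragraph{Notations} We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the operator norm, and $(w;c)$ for the vector $w$ with the scalar $c$ appended. Let $\bmu$ be the law of $(s_n,a_n)$ for a uniformly random $n$, and let $\|f\|_{\bmu}:=(\E_{\bmu}f^2)^{1/2}$. Suprema over $\cQ$ exclude $f=0$.

\section{Regression-Based Off-Policy Evaluation}

Given $\lambda\ge0$, FQI sets $\widehat Q^\pi_{H+1}:=0$. For $h=H,\dots,0$, it sets $\widehat Q_h^\pi:=\phi^\top w$, where $w$ minimizes
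\begin{equation}\label{eq:fqi}
\sum_{n=1}^N\Big(\phi(s_n,a_n)^\top w-r_n'-(\widehat Q^\pi_{h+1})^\pi(s_n')\Big)^2+\lambda|w|^2 .
\end{equation}
The output is $\hv^\pi:=\E^\pi[\widehat Q_0^\pi(s_0,a_0)]$. If there are several minimizers, any one may be used.

\section{Finite-Sample Error Bound}

As in \citet{DW}, the matrix $\Sigma:=\E_{\bmu}[\phi\phi^\top]$ is invertible, $C_1$ is a constant with $\phi^\top\Sigma^{-1}\phi\le C_1d$ everywhere, and
\[
\nu_h^\pi:=\E^\pi[\phi(s_h,a_h)],\qquad
\kappa_2:=1\vee\Big\|\Sigma^{-1/2}\,\E\Big[\frac1N\sum_{n=1}^N\phi^\pi(s_n')\phi^\pi(s_n')^\top\Big]\Sigma^{-1/2}\Big\| .
\]
With $g_h:=(\nu_h^\pi)^\top\Sigma^{-1}\phi$, we introduce
\[
\omega:=\sum_{h=0}^H(H-h+1)\,|g_h|,\qquad
\Gamma:=\max_{0\le j\le H}\ \sup_{f\in\cQ}\frac{\|(\cP^\pi)^jf\|_{\bmu}}{\|f\|_{\bmu}}\ \ge 1 .
\]
The function $\omega$ measures distributional mismatch, and $\Gamma$ measures how much the true dynamics can amplify an error.

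\begin{theorem}[Upper bound]\label{thm:main}
Let Assumptions~\ref{as:class} and~\ref{as:data} hold, let $\delta\in(0,1)$, and put $L:=\ln(12dT/\delta)$. Suppose that
\[
N\ge 36\,\Gamma^2(2\kappa_2+1)\,LC_1dT^2\qquad\text{and}\qquad \lambda\le LC_1dT\,\sigma_{\min}(\Sigma).
\]
Then, with probability at least $1-\delta$,
\[
|\hv^\pi-v^\pi|\le\|\omega\|_{\bmu}\sqrt{\frac{\ln(4/\delta)}{2N}}
+15\,\Gamma^2C_1(3+\kappa_2)\sqrt{(\nu_0^\pi)^\top\Sigma^{-1}\nu_0^\pi}\;\frac{L\,dT^3}{N}.
\]
\end{theorem}

The original theorem uses a condition number in place of $\Gamma^2$. Let $\xi^\pi$ be an invariant distribution of the state chain under $\pi$, and set
\[
\Sigma^\pi:=\int\phi^\pi(\phi^\pi)^\top\mathrm d\xi^\pi,\qquad \kappa_1:=\mathrm{cond}\big(\Sigma^{-1/2}\Sigma^\pi\Sigma^{-1/2}\big).
\]
In a time-inhomogeneous MDP the stagewise laws replace the invariant one, as in \citet[Appendix B.1]{DW}: we take $\xi^\pi$ to be the sum of the laws of $s_0,\dots,s_H$ under $\pi$.

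\begin{corollary}[Theorem 2 of \citealp{DW}]\label{cor:DW}
Let Assumptions~\ref{as:class} and~\ref{as:data} hold with $T=H$. Let $\delta\in(0,1)$, $L:=\ln(12dH/\delta)$ and $C:=15\kappa_1C_1(3+\kappa_2)\sqrt{(\nu_0^\pi)^\top\Sigma^{-1}\nu_0^\pi}$. Suppose that $N\ge20\kappa_1(2+\kappa_2)^2LC_1dH^3$ and $\lambda\le LC_1dH\sigma_{\min}(\Sigma)$. Then, with probability at least $1-\delta$,
\begin{equation}\label{eq:ub1}
|\hv^\pi-v^\pi|\le\sum_{h=0}^H(H-h+1)\sup_{f\in\cQ}\frac{\E^\pi[f(s_h,a_h)]}{\|f\|_{\bmu}}\cdot\sqrt{\frac{\ln(12/\delta)}{2N}}+\frac{CL\,dH^{3.5}}{N}.
\end{equation}
Suppose further that $\phi(s,a)^\top\Sigma^{-1}\phi(s',a')\ge0$ for all $(s,a)$ and $(s',a')$, or that the MDP is time-inhomogeneous. Then, on the same event,
\begin{equation}\label{eq:ub2}
|\hv^\pi-v^\pi|\le\sup_{f\in\cQ}\frac{\E^\pi\big[\sum_{h=0}^H(H-h+1)f(s_h,a_h)\big]}{\|f\|_{\bmu}}\cdot\sqrt{\frac{\ln(12/\delta)}{2N}}+\frac{CL\,dH^{3.5}}{N}.
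\end{equation}
\end{corollary}

\noindent\textbf{The mismatch term.} Let $\mu^\pi$ be the mixture of the laws of $(s_h,a_h)$ under $\pi$, with weights proportional to $H-h+1$. By the definition of the restricted divergence, the supremum in \eqref{eq:ub2} is $\frac12(H+1)(H+2)\sqrt{1+\chi_\cQ^2(\mu^\pi,\bmu)}$.

\medskip
\noindent\textbf{The stability parameter.} Lemma~\ref{lem:contraction} gives $\Gamma^2\le\min\{\kappa_1,C_1d\}$. So Theorem~\ref{thm:main} remains informative when $\Sigma^\pi$ is singular or no invariant distribution exists.

\medskip
\noindent\textbf{The episode length.} If a time-inhomogeneous MDP has nonzero features at stage $H$, episodes started at stage $0$ need $H+1$ transitions for $\Sigma$ to be invertible. This is why Theorem~\ref{thm:main} allows $T>H$. The bounds on $\Gamma$ and $\|\omega\|_{\bmu}$ in Appendix~\ref{app:cor} hold for every $T$.

\subsection{Proof Outline}

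Use coordinates in which $\Sigma=I$. Let $\hw_h$ be the fitted coefficients, and let $u_h$ be the coefficients of the true Bellman residual $\widehat Q_h^\pi-r-\cP^\pi\widehat Q_{h+1}^\pi$. The value error is exactly $\sum_h\nu_h^\top u_h$, where the weights $\nu_h$ are deterministic. The normal equations of \eqref{eq:fqi} read
\[
Su_h+\Lambda\hw_h=Z\,(\hw_{h+1};1).
\]
Here $S\approx I$ is the sample covariance, $\Lambda$ is the ridge term, and $Z$ is a noise matrix that does not depend on $h$. Each $\hw_h$ is within $\Gamma\sum_j|u_j|$ of the true coefficients. Summing norms over $h$ therefore gives an inequality for the linearization error that can be solved directly.

It remains to bound $S-I$, $Z$ and one scalar average. Each is a sum over independent episodes. For the last two, the terms within an episode are orthogonal, so the variance is the same as for $N$ independent transitions. Only $S-I$ pays a factor $\sqrt T$ for dependence. It is never multiplied by the horizon, because it acts on the residual $u_h$ and not on the accumulated error. This accounts for the improved exponents. Appendix~\ref{app:proof} contains the complete proof.

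\section{Summary}

The finite-sample bound for linear FQI follows from its normal equations and Bernstein's inequality for independent matrices. Working with Bellman residuals removes the expansion of estimated matrix powers, and summing within episodes removes the martingale tail bounds. The shorter argument keeps the original constants and lowers the powers of the horizon in the sample size and in the second-order term.

\appendix
\numberwithin{equation}{section}

\section{Proof of the Finite-Sample Upper Bound}\label{app:proof}

\subsection{Preliminaries}

Use the features $x:=\Sigma^{-1/2}\phi$, so that $\|x^\top w\|_{\bmu}=|w|$. Put
\[
x_n:=x(s_n,a_n),\qquad y_n:=x^\pi(s_n'),\qquad \nu_h:=\Sigma^{-1/2}\nu_h^\pi,\qquad D:=C_1d .
\]
Then $|x_n|^2\le D$, $|y_n|^2\le D$, and $D\ge\E_{\bmu}|x|^2=d\ge1$. Also $g_h=\nu_h^\top x$.

By Assumption~\ref{as:class}, we can write $r=x^\top R$, $\cP^\pi(x^\top w)=x^\top Mw$ and $Q_h^\pi=x^\top w_h$. For $0\le h\le H$,
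\[
w_h=R+Mw_{h+1},\qquad |w_h|\le H-h+1,\qquad \|M^h\|\le\Gamma,\qquad \nu_h^\top=\nu_0^\top M^h .
\]
In particular $|\nu_h|\le\Gamma|\nu_0|$. Write $\widehat Q_h^\pi=x^\top\hw_h$ and $m:=\sum_{h=0}^H(H-h+1)\le3T^2$. Finally, define
\[
\zeta_n:=\big(y_n-M^\top x_n\,;\ r_n'-R^\top x_n\big),\qquad
Z:=\frac1N\sum_{n=1}^Nx_n\zeta_n^\top,\qquad
S:=\frac1N\sum_{n=1}^Nx_nx_n^\top,\qquad
\Lambda:=\frac\lambda N\Sigma^{-1}.
\]
The vector $\zeta_n\in\R^{d+1}$ is $(y_n;r_n')$ minus its conditional mean given $\cF_n$.

\subsection{Error Decomposition}

Let $z_h:=Z\,(w_{h+1};1)$ and $E_1:=\sum_{h=0}^H\nu_h^\top z_h$. Up to sign, $E_1$ is the first-order term of \citet{DW}. The following lemma is deterministic.

\begin{lemma}[Linearization]\label{lem:lin}
If $\theta:=\|S-I\|+H\Gamma\|Z\|+(H+1)\Gamma\|\Lambda\|\le\frac12$, then
\[
|\hv^\pi-v^\pi-E_1|\le2m\,\Gamma|\nu_0|\,\big(\theta\|Z\|+\|\Lambda\|\big).
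\]
\end{lemma}

\begin{proof}
Let $e_h:=\hw_h-w_h$ and $u_h:=\hw_h-R-M\hw_{h+1}$. Since $e_h=u_h+Me_{h+1}$ and $e_{H+1}=0$,
\begin{equation}\label{eq:tel}
e_h=\sum_{j=h}^HM^{j-h}u_j,\qquad \hv^\pi-v^\pi=\nu_0^\top e_0=\sum_{h=0}^H\nu_h^\top u_h .
\end{equation}
The normal equations of \eqref{eq:fqi} are
\[
(S+\Lambda)\hw_h=\frac1N\sum_{n=1}^Nx_n\big(r_n'+y_n^\top\hw_{h+1}\big)=S(R+M\hw_{h+1})+Z\,(\hw_{h+1};1).
\]
That is, $Su_h+\Lambda\hw_h=Z\,(\hw_{h+1};1)$, or equivalently
\begin{equation}\label{eq:key}
u_h-z_h=(I-S)u_h+Z\,(e_{h+1};0)-\Lambda e_h-\Lambda w_h .
\end{equation}
Put $U:=\sum_h|u_h|$ and $\rho:=\sum_h|u_h-z_h|$. By \eqref{eq:tel}, $|e_h|\le\Gamma U$. Since $|(w_{h+1};1)|\le H-h+1$, we also have $U\le\rho+m\|Z\|$. Taking norms in \eqref{eq:key}, summing over $h$ and using $e_{H+1}=0$ gives
\[
\rho\le\theta U+m\|\Lambda\|\le\tfrac12\rho+m\big(\theta\|Z\|+\|\Lambda\|\big).
\]
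Hence $\rho\le2m(\theta\|Z\|+\|\Lambda\|)$. By \eqref{eq:tel}, $|\hv^\pi-v^\pi-E_1|\le\Gamma|\nu_0|\rho$.
\end{proof}

\subsection{Concentration over Episodes}

We quote the matrix Bernstein inequality \citep[Theorem 1.6]{Tropp}. Let $X_1,\dots,X_K$ be independent mean-zero $d_1\times d_2$ matrices with $\|X_k\|\le B$, $\sum_k\E X_kX_k^\top\preceq W_0I$ and $\sum_k\E X_k^\top X_k\preceq W_0I$. Then, for $\eta>0$,
\[
\mathbb P\Big(\Big\|\sum_kX_k\Big\|\ge\eta\Big)\le(d_1+d_2)\exp\Big(-\frac{\eta^2}{2W_0+2B\eta/3}\Big).
\]
The right-hand side is at most $(d_1+d_2)e^{-t}$ when $\eta=\sqrt{2W_0t}+2Bt/3$.

\begin{lemma}\label{lem:bern}
Let the $d_1\times d_2$ matrix $A_n$ be a function of the $n$th transition, and suppose that the sum of the $A_n$ over each episode has mean zero. Suppose that
\[
\|A_n\|\le b,\qquad \frac1N\sum_n\E A_nA_n^\top\preceq WI,\qquad \frac1N\sum_n\E A_n^\top A_n\preceq WI .
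\]
Set $\tau:=1$ if $\E[A_n\,|\,\cF_n]=0$ for all $n$, and $\tau:=T$ otherwise. For $t>0$, with probability at least $1-(d_1+d_2)e^{-t}$,
\[
\Big\|\frac1N\sum_{n=1}^NA_n\Big\|\le\sqrt{\frac{2\tau Wt}{N}}+\frac{2Tbt}{3N}.
\]
\end{lemma}

\begin{proof}
Let $X_k$ be the sum of the $A_n$ over episode $k$, so $\|X_k\|\le Tb$. For every vector $w$, we have $\E|X_kw|^2\le\tau\sum_{n\in\text{episode }k}\E|A_nw|^2$. For $\tau=T$ this is the Cauchy--Schwarz inequality, and in the conditionally centered case the cross terms vanish. The same holds for the transposes. Apply Bernstein's inequality with $B=Tb$ and $W_0=\tau NW$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}

Put $\varepsilon:=\sqrt{DL/N}$ and $\beta:=\sqrt{2\kappa_2+1}\ge\sqrt3$. The hypotheses give
\begin{equation}\label{eq:hyp}
\beta\Gamma T\varepsilon\le\tfrac16,\qquad\text{hence}\quad T\varepsilon\le\tfrac1{10},\qquad\text{and}\qquad\|\Lambda\|\le T\varepsilon^2 .
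\end{equation}
We apply Lemma~\ref{lem:bern} three times.

\paragraph{The covariance.} Take $A_n=x_nx_n^\top-I$, whose episode sums have mean zero. Then $\|A_n\|\le D$ and $\frac1N\sum_n\E A_n^2=\E_{\bmu}[|x|^2xx^\top]-I\preceq DI$. With $\tau\le T$ and $t=L$,
\begin{equation}\label{eq:S}
\|S-I\|\le\sqrt{2T}\,\varepsilon+\tfrac23T\varepsilon^2\le\tfrac32T\varepsilon .
\end{equation}

\paragraph{The noise matrix.} Take $A_n=x_n\zeta_n^\top$, so $\tau=1$. Since $|\zeta_n|^2\le4D+1\le5D$, we may take $b=\sqrt5D$. Conditional centering minimizes second moments, so we may bound those of $\zeta_n$ by those of $(y_n;r_n'-\frac12)$. Thus $\E[|\zeta_n|^2\,|\,\cF_n]\le D+\frac14$, and for every unit vector $(w;c)$,
\[
\frac1N\sum_n\E\big(\zeta_n^\top(w;c)\big)^2\le\big(\sqrt{\kappa_2}\,|w|+\tfrac12|c|\big)^2\le\kappa_2+\tfrac14 .
\]
Now $A_nA_n^\top=|\zeta_n|^2x_nx_n^\top$ and $A_n^\top A_n\preceq D\zeta_n\zeta_n^\top$, so we may take $W=(\kappa_2+\frac14)D$. With $t=L$, and using $T\varepsilon\le1/(6\beta)$,
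\begin{equation}\label{eq:Z}
\|Z\|\le\sqrt{\beta^2-\tfrac12}\;\varepsilon+\tfrac32T\varepsilon^2\le\Big(\beta-\frac1{4\beta}\Big)\varepsilon+\frac{\varepsilon}{4\beta}=\beta\varepsilon .
\end{equation}

\paragraph{The first-order term.} We have $E_1=\frac1N\sum_nA_n$ for the scalars
\[
A_n=\sum_{h=0}^Hg_h(s_n,a_n)\big(r_n'+V_{h+1}^\pi(s_n')-Q_h^\pi(s_n,a_n)\big).
\]
Recall that $r_n'+V^\pi_{h+1}(s_n')\in[0,H-h+1]$. Given $\cF_n$, the variable $A_n$ therefore has mean zero and lies in an interval of length $\omega(s_n,a_n)\le m\Gamma|\nu_0|\sqrt D$. So we may take $\tau=1$, $W=\frac14\|\omega\|_{\bmu}^2$ and $b=3T^2\Gamma|\nu_0|D$. With $t=\ln(4/\delta)\le L$,
\begin{equation}\label{eq:E1}
|E_1|\le\|\omega\|_{\bmu}\sqrt{\frac{\ln(4/\delta)}{2N}}+2\Gamma|\nu_0|T^3\varepsilon^2 .
\end{equation}

\paragraph{Conclusion.} The three bounds hold together except with probability $2de^{-L}+(2d+1)e^{-L}+\delta/2<\delta$. When they hold, \eqref{eq:hyp}, \eqref{eq:S} and \eqref{eq:Z} give
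\[
\theta\le\big(\tfrac32+\beta+2T\varepsilon\big)\Gamma T\varepsilon\le(\beta+2)\Gamma T\varepsilon\le3\beta\Gamma T\varepsilon\le\tfrac12 .
\]
Lemma~\ref{lem:lin} then yields
\[
|\hv^\pi-v^\pi-E_1|\le6T^2\Gamma|\nu_0|\big((\beta+2)\beta\,\Gamma T\varepsilon^2+T\varepsilon^2\big)\le6(\beta+1)^2\,\Gamma^2|\nu_0|T^3\varepsilon^2 .
\]
Add \eqref{eq:E1}. Since $6(\beta+1)^2+2=15\kappa_2+\frac{79}2-\frac32(\beta-4)^2\le15(3+\kappa_2)$, the theorem follows. \qed

\subsection{Proof of Corollary~\ref{cor:DW}}\label{app:cor}

It remains to compare $\Gamma$ and $\|\omega\|_{\bmu}$ with the quantities in the original statement.

\begin{lemma}[Contraction]\label{lem:contraction}
We have $\Gamma^2\le C_1d$. If $\Sigma^\pi$ is invertible, then also $\Gamma^2\le\kappa_1$.
\end{lemma}

\begin{proof}
For $f=x^\top w$, we have $\|(\cP^\pi)^jf\|_{\bmu}\le\sup|f|\le\sqrt D\,|w|$. This proves the first claim.

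Let $G:=\Sigma^{-1/2}\Sigma^\pi\Sigma^{-1/2}$, and let $s\to s'$ be one step under $\pi$. By Jensen's inequality,
\[
(Mw)^\top G(Mw)=\int\E[f^\pi(s')\,|\,s]^2\,\mathrm d\xi^\pi\le\int\E[f^\pi(s')^2\,|\,s]\,\mathrm d\xi^\pi\le\int(f^\pi)^2\,\mathrm d\xi^\pi=w^\top Gw .
\]
The second inequality is an equality when $\xi^\pi$ is invariant. In the time-inhomogeneous case it says $\sum_{h=1}^{H+1}\E^\pi f^\pi(s_h)^2\le\sum_{h=0}^{H}\E^\pi f^\pi(s_h)^2$, which holds because $f$ vanishes at stage $H+1$. Iterating gives $\sigma_{\min}(G)|M^jw|^2\le\|G\|\,|w|^2$ for all $j$.
\end{proof}

Since $\Gamma^2\le\kappa_1$ and $36(2\kappa_2+1)\le20(2+\kappa_2)^2$, the hypotheses of the corollary imply those of Theorem~\ref{thm:main}. The second term in that theorem is at most $CLdH^3/N$. For the first term, the Cauchy--Schwarz inequality shows that, for any real numbers $c_0,\dots,c_H$,
\[
\Big\|\sum_hc_hg_h\Big\|_{\bmu}=\Big|\sum_hc_h\nu_h\Big|=\sup_{f\in\cQ}\frac{\E^\pi[\sum_hc_hf(s_h,a_h)]}{\|f\|_{\bmu}} .
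\]
The triangle inequality $\|\omega\|_{\bmu}\le\sum_h(H-h+1)\|g_h\|_{\bmu}$ now gives \eqref{eq:ub1}.

Under the positivity condition, $g_h(s,a)=\E^\pi[\phi(s_h,a_h)]^\top\Sigma^{-1}\phi(s,a)\ge0$. In the time-inhomogeneous case, $\Sigma$ is block diagonal and $\nu_h^\pi$ lies in block $h$, so $g_h$ vanishes outside stage $h$. In both cases $\omega=|\sum_h(H-h+1)g_h|$ pointwise, which gives \eqref{eq:ub2}. \qed

\end{document}
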